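# Step-Size Conditions for a Proximal Two-Step Gradient Method with Two Momentum Parameters in Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step gradient method with step $h$ and constant momentum parameters $\beta_1\in[0,1)$, $\beta_2\ge0$ is known to converge on strongly convex quadratics with largest curvature $L$ if $hL<2(1+\beta_1)/(1+2\beta_2)$. We extend this theorem to the proximal form of the method, applied to $f+g$, where $g$ is any proper closed convex function and the minimum is attained. For convex quadratic $f$, the same inequality gives global convergence for all such $\beta_1,\beta_2$. It does so for all convex $f$ with $L$-Lipschitz gradient if and only if $6\beta_2\ge\beta_1^2+3\beta_1-1$. In particular, the accelerated proximal gradient method with constant momentum $\beta\in[0,1)$ converges on all these problems exactly when $hL<2(1+\beta)/(1+2\beta)$, which goes beyond the classical restriction $hL\le1$. For the remaining parameters, we obtain an explicit step bound that is within a factor $25/24$ of the best bound for the whole class. Under these conditions, the convergence is linear for strongly convex objectives.

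**Keywords:** convex optimization; heavy ball method; proximal gradient method; step size; Zames–Falb multipliers

## 1. Introduction

Constraints and nonsmooth penalties are common in regression, signal processing and control, and momentum methods are routinely applied to such problems. Polyak's heavy ball method [1] and Nesterov's method [2] both belong to the family

$$x^{k+1}=x^k-h\nabla f(y^k)+\beta_1(x^k-x^{k-1}),\qquad y^k=x^k+\beta_2(x^k-x^{k-1}),\tag{1}$$

considered by Lessard et al. [3]. Krivovichev and Sergeeva [4] (Theorem 1) proved that, for $h>0$, $\beta_1\in[0,1)$ and $\beta_2\ge0$, method (1) converges on strongly convex quadratics with largest curvature $L$ if

$$hL<s_Q:=\frac{2(1+\beta_1)}{1+2\beta_2}.\tag{2}$$

For other functions their result is local, and they asked for general conditions of global convergence.

Much is now known in the smooth unconstrained case. Ghadimi et al. [5] and Cyrus et al. [6] proved global convergence for particular parameters. Goujaud et al. [7] constructed cycles of the heavy ball method on regular polygons. Pasechnyuk-Vilensky and Takáč [8,9] characterized dimension-uniform linear convergence on smooth strongly convex functions by an infinite linear program. For method (1), they also gave explicit multiplier tests and cycle conditions [9] (Propositions 4.9 and 4.10).

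Less is known when a nonsmooth term is present. The accelerated proximal gradient method of Beck and Teboulle [10] uses $hL\le1$. The proximal heavy ball method of Ochs et al. [11] requires $hL<2(1-\beta_1)$. Johnstone and Moulin [12] and Liang et al. [13] gave sufficient conditions for the scheme with two momentum parameters. The conditions of [12] reduce to the two bounds just quoted for $\beta_1=\beta_2>0$ and for $\beta_2=0$, respectively. Li and Wang [14] proved linear convergence on strongly convex composite problems for every constant Nesterov momentum in $[0,1)$. Upadhyaya et al. [15] search for Lyapunov functions of such schemes numerically. In [16,17], guarantees for optimized smooth methods are carried over to specially designed proximal extensions.

To our knowledge, it was not known whether (2) remains valid when a proximal step is inserted into (1). We prove the following for an arbitrary proper closed convex term $g$.

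- If $f$ is a convex quadratic, (2) is sufficient for all $\beta_1\in[0,1)$, $\beta_2\ge0$ (Theorem 1). This contains Theorem 1 of [4].
- For the whole class of smooth convex $f$, (2) is sufficient exactly when $6\beta_2\ge\beta_1^2+3\beta_1-1$ (Corollary 1).
- For all other parameters, the largest admissible step is determined within a factor $25/24$ (Theorems 2 and 3).

The proofs use discrete Zames–Falb multipliers [18] and a continuation argument in the spirit of [19]. For $g=0$, two of our multipliers and the cycles are those of [7,9], so our contribution concerns arbitrary $g$. The new ingredient is identity (19), which produces a multiplier for $\partial g$ from a multiplier for $\nabla f$.

Section 2 contains the convergence conditions and the proof of their sharpness. Section 3 specializes them to standard methods. Section 4 summarizes the results and the questions left open.

## 2. Analysis of the Proximal Two-Step Method

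Let $\mathcal F_L$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, and let $\mathcal Q_L$ consist of its quadratic members. Let $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex. We assume that $\Phi=f+g$ attains its minimum $\Phi^*$ and consider the method

$$x^{k+1}=\operatorname{prox}_{hg}\!\big(x^k-h\nabla f(y^k)+\beta_1(x^k-x^{k-1})\big),\qquad y^k=x^k+\beta_2(x^k-x^{k-1}),\tag{3}$$

where $\operatorname{prox}_{hg}(z)=\arg\min_x\{hg(x)+\frac12\|x-z\|^2\}$. For $g=0$, this is (1). Throughout, $h>0$, $\beta_1\in[0,1)$ and $\beta_2\ge0$. In the calculations we write

$$\beta=\beta_1,\qquad\eta=\beta_2,\qquad\gamma=1-\beta_1,\qquad v^k=x^k-x^{k-1}.$$

The letter $C$ denotes constants that depend only on $hL,\beta_1,\beta_2$.

For a minimizer $x^*$, put $R^2=\|x^0-x^*\|^2+\|x^{-1}-x^*\|^2$. We say that method (3) **converges on a class** if the following statements hold for every $d$, every $f$ in the class, every $g$ as above and all $x^{-1},x^0$.

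- **(C1)** The sequence $x^k$ converges to a minimizer of $\Phi$.
- **(C2)** For every minimizer $x^*$, $\sum_{k\ge1}\big[h(\Phi(x^k)-\Phi^*)+\|v^k\|^2\big]\le CR^2$.
- **(C3)** If $\Phi$ is $l$-strongly convex, then $\|x^k-x^*\|\le C'\varrho^kR$, where $C'$ and $\varrho<1$ depend only on $hl,hL,\beta_1,\beta_2$.

### 2.1. Reduction to Square-Summable Trajectories

Fix a minimizer and move it to the origin. Replace $f,g$ by $hf,hg$, transfer the linear part of $f$ at the origin to $g$, and subtract constants. These operations do not change the iteration. In the *normalized* problem, the step is $1$, the gradient of $f$ is $hL$-Lipschitz, $f,g\ge0$, and $f(0)=g(0)=0$. Method (3) becomes

$$u^k=\nabla f(y^k),\qquad q^{k+1}:=\beta v^k-v^{k+1}-u^k\in\partial g(x^{k+1}).\tag{4}$$

It is enough to estimate trajectories that are already known to be square-summable.

**Lemma 1.** *Suppose that, for all normalized problems with $f$ from $\mathcal F_L$ (respectively, $\mathcal Q_L$),*

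$$\sum_k\|x^k\|^2<\infty\quad\Longrightarrow\quad\sum_{k\ge0}\|v^k\|^2\le CR^2.\tag{5}$$

*Then method (3) converges on that class.*

**Proof of Lemma 1.** (1) Put $c^k=x^k+(\beta/\gamma)v^k$. By (4), $c^{k+1}-c^k=-(u^k+q^{k+1})/\gamma$. Smoothness and the inequalities $f(y^k)\le\langle u^k,y^k\rangle$ and $g(x^{k+1})\le\langle q^{k+1},x^{k+1}\rangle$ give

$$\Phi(x^{k+1})\le\langle u^k+q^{k+1},x^{k+1}\rangle+\tfrac{hL}2\|v^{k+1}-\eta v^k\|^2 .$$

We also have $\|c^{k+1}\|^2-\|c^k\|^2\le2\langle c^{k+1}-c^k,c^{k+1}\rangle$ and $u^k+q^{k+1}=\beta v^k-v^{k+1}$. Therefore, every trajectory satisfies

$$\|c^{k+1}\|^2+\tfrac2\gamma\Phi(x^{k+1})\le\|c^k\|^2+C\big(\|v^k\|^2+\|v^{k+1}\|^2\big).\tag{6}$$

(2) For $\tau\in(0,1]$, set

$$g_\tau(x)=\tau g(x/\tau)+\tfrac{1-\tau}{2\tau}\|x\|^2.$$

This function is normalized, $g_\tau\ge\frac{1-\tau}2\|\cdot\|^2$, and $\operatorname{prox}_{g_\tau}=\tau\operatorname{prox}_g$. For $\tau\in[0,1]$, let $T_\tau$ be the one-step map of the state $z^k=(x^k,x^{k-1})$ obtained by using $\tau\operatorname{prox}_g$ in place of $\operatorname{prox}_g$.

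The map $\operatorname{prox}_g$ is nonexpansive and fixes $0$. Hence there is $\Lambda\ge1$ such that all $T_\tau$ are $\Lambda$-Lipschitz, fix $0$, and satisfy $\|T_\tau z-T_{\tau'}z\|\le\Lambda|\tau-\tau'|\|z\|$. By induction,

$$\|T^n_\tau z-T^n_{\tau'}z\|\le n\Lambda^n|\tau-\tau'|\,\|z\|.\tag{7}$$

Call $\tau$ *good* if all trajectories of $T_\tau$ are square-summable. The value $0$ is good because $T_0^2=0$. Fix $\tau_1<1$. Applying (5) and (6) to $g_\tau$, we find one constant $C_1$ such that

$$\sum_{n\ge0}\|T_\tau^nz\|^2\le C_1\|z\|^2\qquad\text{for all good }\tau\in[0,\tau_1].$$

Take an integer $n_0\ge16C_1$. For such a $\tau$ and any $z$, some $n\in\{1,\dots,n_0\}$ satisfies $\|T^n_\tau z\|\le\|z\|/4$. If $|\tau'-\tau|\le(4n_0\Lambda^{n_0})^{-1}$, then (7) gives $\|T^n_{\tau'}z\|\le\|z\|/2$. Repeating this argument along a trajectory of $T_{\tau'}$ shows that it decays geometrically, so $\tau'$ is good. The admissible increment does not depend on $\tau\in[0,\tau_1]$. Thus, every $\tau<1$ is good.

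(3) The constant in (5) does not depend on $\tau$. Letting $\tau\to1$ in finite partial sums gives $\sum\|v^k\|^2\le CR^2$ for every trajectory of the original problem. Summing (6) now proves (C2).

Inequality (6) also shows that $\|c^k-x^*\|$ converges for each minimizer $x^*$. Since $v^k\to0$, the same is true of $\|x^k-x^*\|$. The bounded sequence $x^k$ has a cluster point, which is a minimizer by (C2) and lower semicontinuity. This proves (C1).

Under strong convexity, (C2) applied from time $k$ gives $\sum_{j\ge k}\|z^j\|^2\le C_2\|z^k\|^2$, with $C_2$ depending only on $hl,hL,\beta_1,\beta_2$. These tail sums decrease by the factor $1-1/C_2$ at each step, which proves (C3). $\square$

We now collect the inequalities used to verify (5). Consider a square-summable trajectory. Define sequences on $\mathbb Z$ by $(X_k,Q_k)=(x^k,q^k)$ for $k\ge1$ and $(Y_k,U_k)=(y^k,u^k)$ for $k\ge0$, with zeros elsewhere. Then $Q_k\in\partial g(X_k)$ and $U_k=\nabla f(Y_k)$ for all $k$. Norms and inner products of sequences are those of $\ell^2$.

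Let $(SX)_k=X_{k-1}$, and put

$$N(w)=1+\eta-\eta w,\qquad D(w)=(1-w)(1-\beta w).$$

Relations (3) and (4) take the form

$$Y=N(S)X+e,\qquad Q=-D(S)X-SU+e',\qquad\|e\|+\|e'\|\le CR.\tag{8}$$

The errors $e,e'$ come from the initial pair, and each has at most two nonzero terms. Put $V=(1-S)X$ and $\Delta=\|(1-S)U\|$. To prove (5), it suffices to show that $\|V\|\le CR$.

A *multiplier* is a function on the unit circle of the form

$$M(w)=\sum_{n\ne0}m_n(1-w^n),\qquad m_n\ge0,\qquad\sum|n|m_n<\infty .$$

Convexity and smoothness give, for all $k,n\in\mathbb Z$,

$$\langle Q_k,X_k-X_{k-n}\rangle\ge g(X_k)-g(X_{k-n}),$$

$$\langle U_k,Y_k-Y_{k-n}\rangle\ge f(Y_k)-f(Y_{k-n})+\tfrac1{2hL}\|U_k-U_{k-n}\|^2.$$

The function values are summable, since $0\le g(X_k)\le\langle Q_k,X_k\rangle$ and likewise for $f$. They therefore cancel on summation over $k$. For any multipliers $G$ and $M$, we obtain

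$$\langle Q,G(S)X\rangle\ge0,\qquad hL\,\langle U,M(S)Y\rangle\ge\langle U,M(S)U\rangle\ge\tfrac{m_1}2\Delta^2.\tag{9}$$

For fixed multipliers, the bounds $\|(1-S^n)X\|\le|n|\|V\|$ and $\|(1-S^{-n})U\|\le|n|\Delta$ give

$$\|G(S)X\|\le C\|V\|,\qquad|\langle U,M(S)e\rangle|\le CR\Delta.\tag{10}$$

Under the Fourier transform, $S$ becomes multiplication by $w=e^{-i\omega}$. We write $t=\cos\omega$ and $\xi=1-t\in[0,2]$, so that $|1-w|^2=2\xi$. For $s\ge0$, let

$$P_s(w)=D(w)+swN(w)=1+aw+bw^2,\qquad a=s(1+\eta)-1-\beta,\qquad b=\beta-s\eta.\tag{11}$$

Note that $b\le\beta$ and $P_s(-1)=1-a+b=(1+2\eta)(s_Q-s)$.

### 2.2. Convergence Conditions for Quadratic Functions

**Theorem 1.** *Let $\beta_1\in[0,1)$ and $\beta_2\ge0$. If inequality (2) holds, then method (3) converges on $\mathcal Q_L$.*

**Proof of Theorem 1.** After normalization, $\nabla f(x)=Ax$, where $A$ is symmetric with eigenvalues in $[0,hL]$. By (8),

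$$Q=-\big(D(S)+SN(S)A\big)X+e'',\qquad\|e''\|\le CR.$$

Take $G=(1-w^2)+\gamma(1-w)$. Then (9) and (10) give

$$\big\langle(D(S)+SN(S)A)X,\;G(S)X\big\rangle\le CR\|V\|.\tag{12}$$

For an eigenvalue $s$ of $A$, expansion of (11) gives

$$\operatorname{Re}[P_s(1-\bar w^2)]=2\xi(1+t)(1-b),\qquad\operatorname{Re}[P_s(1-\bar w)]=\xi\big[P_s(-1)-2b(1+t)\big].$$

Since $1-b-\gamma b\ge1-\beta-\gamma\beta=\gamma^2$, it follows that

$$\operatorname{Re}[P_s\overline G]\ge\gamma\xi P_s(-1)\ge\gamma(1+2\eta)(s_Q-hL)\,\xi .$$

We diagonalize $A$ and apply Parseval's identity. The left side of (12) is at least $\frac\gamma2(1+2\eta)(s_Q-hL)\|V\|^2$. Thus $\|V\|\le CR$, and Lemma 1 applies. $\square$

**Remark 1.** For $d=1$ and projection onto an interval, Theorem 1 is close to the classical fact that saturation arithmetic prevents overflow oscillations in stable second-order digital filters [20].

### 2.3. Convergence Conditions for Smooth Convex Functions

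Define

$$\chi(\xi)=\xi(\gamma^2+2\beta\xi),\qquad\psi(\xi)=2\eta\xi^2+\big(1-(3-\beta)\eta\big)\xi-\gamma.$$

For $\xi\in(0,2]$, put $\sigma(\xi)=\chi(\xi)/\psi(\xi)$ if $\psi(\xi)>0$, and $\sigma(\xi)=+\infty$ otherwise. In particular,

$$\sigma(2)=s_Q,\qquad\sigma(3/2)=\frac{3(1+\beta_1+\beta_1^2)}{1+2\beta_1+3\beta_1\beta_2}.$$

Our step bound is

$$s_*=\min\{\sigma(\xi):\ \xi\in(0,3/2]\cup\{2\}\}.\tag{13}$$

The minimum is attained, because $\psi(0)<0$ and $1/\sigma$ is continuous.

**Theorem 2.** *Let $\beta_1\in[0,1)$ and $\beta_2\ge0$. If $hL<s_*$, then method (3) converges on $\mathcal F_L$. Moreover, $s_*=s_Q$ if and only if*

$$6\beta_2\ge\beta_1^2+3\beta_1-1.\tag{14}$$

We prepare the proof with some formulas on the unit circle. Fix $s>0$ and write $P=P_s$. Expanding $F:=\operatorname{Re}[P(w)(1-\beta\bar w)]$ in two ways gives

$$F(\xi)=\chi(\xi)-s\psi(\xi)=2bt^2+(a-\beta-b\beta)t+1-a\beta-b.\tag{15}$$

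Thus, for $\xi>0$, we have $F(\xi)\ge0$ if and only if $s\le\sigma(\xi)$. Substitution gives

$$F(0)=s\gamma,\qquad F(\gamma)=(1-\beta^2)(1-b),\qquad F(2)=(1+\beta)P(-1).\tag{16}$$

Put $J(\xi)=s(\gamma+2\eta\xi)>0$ and $\Psi_n=\operatorname{Re}[(1-w^n)P\overline D]$. We have $\Psi_1=2\xi F$ and $\operatorname{Im}(P\overline D)=-J\sin\omega$. These two relations determine $P\overline D$ and yield

$$\Psi_n=(1-\cos n\omega)\big(2F-(2-\xi)J\big)+J\sin\omega\sin n\omega.\tag{17}$$

**Lemma 2.** *Let $s>hL$, and let $M,G$ be multipliers that depend only on $s,\beta,\eta$, with $m_1>0$. Put $\Psi=\operatorname{Re}[MP\overline D]$ and $G_0=MP+\overline MD$. Suppose that, on the unit circle,*

$$\Psi\ge0,\qquad|G-G_0|^2\le4\Psi\operatorname{Re}M.\tag{18}$$

*Then method (3) converges on $\mathcal F_L$, with constants that may also depend on $s$.*

**Proof of Lemma 2.** (1) For complex numbers $x,u$, put $q=-Dx-wu$. Then $wu=-(Dx+q)$ and $w(sNx-u)=Px+q$. Consequently,

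$$\operatorname{Re}[\bar uM(sNx-u)]+\operatorname{Re}[\bar qGx]=-\Psi|x|^2-|q|^2\operatorname{Re}M+\operatorname{Re}[\bar q(G-G_0)x].\tag{19}$$

The right side is nonpositive by (18). On the other hand, (9) gives

$$\langle U,M(S)(sY-U)\rangle+\langle Q,G(S)X\rangle\ge\Big(\frac s{hL}-1\Big)\frac{m_1}2\Delta^2.$$

Substitute (8) into the left side. The terms without $e,e'$ are nonpositive by (19) and Parseval's identity, applied in each coordinate. The other terms are bounded by (10). Hence

$$\Delta^2\le CR(\Delta+\|V\|).\tag{20}$$

(2) Now use (9) with both multipliers equal to $1-w$. This gives $\langle Q,V\rangle\ge0$ and $\langle U,(1-S)Y\rangle\ge0$. Adding these inequalities and using (8), we obtain

$$\gamma\|V\|^2\le\langle(1-\beta S)V,V\rangle\le\big\langle(1-S)U+\eta(1-S^{-1})U,\,V\big\rangle+CR(\Delta+\|V\|).$$

The last inner product is at most $(1+\eta)\Delta\|V\|$. Together with (20), this gives $(\Delta+\|V\|)^2\le CR(\Delta+\|V\|)$. Thus $\|V\|\le CR$, and Lemma 1 applies. $\square$

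**Proof of Theorem 2.** (1) For $s=s_Q$, we have $a=1+b$ and

$$b=\frac{\beta-2\eta}{1+2\eta}>-1,\qquad P=(1+w)(1+bw),\qquad F=(2-\xi)\big(\gamma(1+b)-2b\xi\big).\tag{21}$$

The last factor is positive at $\xi=0$. Hence $F\ge0$ on $[0,3/2]$ if and only if $F(3/2)\ge0$, that is, $b(2+\beta)\le\gamma$. This inequality is (14), which proves the second assertion.

From now on, $s=s_*$. Then $F(0)>0$, and $F$ is nonnegative on $(0,3/2]\cup\{2\}$ and vanishes somewhere in this set. If $F(2)>0$, then $F$ is a strictly convex quadratic with both roots in $(0,2)$. Either these roots coincide, or the smaller one is $3/2$. Thus, one of the following cases occurs:

- **I.** $s=s_Q$ and $b\le0$.
- **IIa.** $s=s_Q$ and $0<b\le\gamma/(2+\beta)$.
- **IIb.** $b>0$ and $F=b(3-2\xi)(r-\xi)$ with $3/2<r<2$.
- **III.** $b>0$ and $F=2b(\xi-\xi_0)^2$ with $0<\xi_0\le3/2$.

In each case, we construct multipliers that satisfy (18). Since $G_0(1)=0$, to show that $G_0$ is a multiplier we only check that its nonconstant Laurent coefficients are nonpositive. They will be finite in number or geometrically decreasing.

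(2) *Case I.* Put $\rho=-b\in[0,1)$ and

$$M=\frac{1-w}{1-\rho w}=\sum_{n\ge1}(1-\rho)\rho^{n-1}(1-w^n).$$

By (21), $MP=1-w^2$, so $\Psi=2\gamma\xi(1+t)\ge0$. Further,

$$G_0=1-w^2+(2-w-\bar w)(1-\beta w)\sum_{j\ge0}\rho^j\bar w^j .$$

The coefficients of $w^2$, $w$ and $\bar w^j$ for $j\ge1$ are, respectively,

$$-\gamma,\qquad-(1+2\beta-\beta\rho),\qquad-\rho^{j-1}(1-\rho)^2(1-\beta\rho).$$

No other nonconstant terms occur. Thus, $G=G_0$ is a multiplier, and (18) holds.

(3) *Cases IIa and IIb.* In Case IIa, set $r=2$. In both cases,

$$F\ge b(3-2\xi)(r-\xi)\ \text{ on }[0,r],\qquad F\ge0\ \text{ on }[r,2].\tag{22}$$

Put $\theta=2r-3\in(0,1]$ and $J_*=J(3/2)=F(0)+3(\beta-b)$. We claim that

$$J_*\ge\theta(1+\beta+b).\tag{23}$$

In Case IIa, $\theta=1$, and (21) gives

$$J_*-(1+\beta+b)=1-2b(1+\beta)\ge1-\frac{2(1-\beta^2)}{2+\beta}\ge0.$$

In Case IIb, (16) gives

$$(1-\beta^2)(1-b)=b(1+2\beta)(r-\gamma)\le b(1+2\beta)(1+\beta).$$

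Hence $b\ge\gamma/(2+\beta)$, and therefore $2\beta+2b\ge1$. Now

$$J_*=3\beta+\tfrac32b(1+\theta)\ge3\theta(\beta+b)\ge\theta(1+\beta+b),$$

which proves (23).

Choose

$$M=(1-w)+\delta(1-\bar w^2),\qquad\delta=\frac{b\theta}{J_*-b\theta}.$$

By (23), $0<\delta\le b/(1+\beta)<1$. Formula (17) with $n=1$ and $n=-2$ gives

$$\Psi=2\xi\Big[F\,\big(1+2\delta(2-\xi)\big)-\delta(2-\xi)(3-2\xi)J\Big].$$

This is nonnegative on $[r,2]$. On $[0,r)$, (22) gives $\Psi\ge2\xi(2-\xi)(3-2\xi)H(\xi)$, where

$$H(\xi)=b\,\frac{r-\xi}{2-\xi}+2\delta b(r-\xi)-\delta J(\xi).$$

The function $H$ is decreasing, and $H(3/2)=0$ by the choice of $\delta$. Thus $(3-2\xi)H\ge0$, and so $\Psi\ge0$.

The nonconstant coefficients of $G_0$ are as follows:

| Power | Coefficient |
|---|---|
| $\bar w^2$ | $-\delta$ |
| $\bar w$ | $-1-\delta a$ |
| $w$ | $a-2-2\beta+\delta(a-1-\beta)$ |
| $w^2$ | $b+\beta-a+\delta(b-\gamma)$ |
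| $w^3$ | $\delta(1+\beta)-b$ |
| $w^4$ | $-\delta\beta$ |

In Case IIa, $a=1+b$ and $b\le\gamma$, so the coefficient of $w^2$ is at most $-\gamma$. In Case IIb, comparison of the coefficients of $t$ in (15) gives $a=\beta+b\beta+b(2r-1)\ge\beta+2b$, so it is at most $-b+\delta b<0$.

In both cases, $a>0$. Also $a\le1+b\le1+\beta$, because $P(-1)\ge0$. Together with $\delta\le b/(1+\beta)$, this shows that the other coefficients are nonpositive. Thus, $G=G_0$ satisfies (18).

(4) *Case III.* Put $t_0=1-\xi_0<1$. If $t_0>\beta$, then (16) and $b\le\beta$ would give

$$(1+\beta)\gamma^2\le(1-\beta^2)(1-b)=2b(t_0-\beta)^2\le2\beta\gamma^2,$$

which is impossible. Hence $t_0\le\beta$.

Take $M=1-w$. Then $\operatorname{Re}M=\xi$, $\Psi=4b\xi(\xi-\xi_0)^2$, and

$$G_0=-\bar w+3+\beta+(a-2-2\beta)w+(b+\beta-a)w^2-bw^3.$$

Define

$$G=G_0-b(1-w)^2(2t_0-w-\bar w).$$

Since $2t_0-w-\bar w=2(\xi-\xi_0)$ and $b<1$,

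$$|G-G_0|^2=16b^2\xi^2(\xi-\xi_0)^2\le4\Psi\operatorname{Re}M.$$

Finally, (15) gives $a=\beta+b\beta-4bt_0$. Substitution yields

$$G=(1-b)(1-\bar w)+(2+\beta)(1-b)(1-w)+b(1+\beta-2t_0)(1-w^2).$$

All three weights are nonnegative, so $G$ is a multiplier.

Lemma 2 with $s=s_*$ completes the proof in every case. $\square$

### 2.4. Sharpness of the Conditions

The counterexamples below have $g=0$. The polygonal cycles go back to [7] and, for method (1), to [9] (Proposition 4.10). We include the short construction for completeness.

We use the interpolation theorem of Taylor et al. [21] (Theorem 4). For $0\le\mu<s$, finitely many triples $(y_i,u_i,f_i)$ are points, gradients and values of a $\mu$-strongly convex function with $s$-Lipschitz gradient if and only if, for all $i,j$,

$$f_j-f_i-\langle u_i,y_j-y_i\rangle\ge\frac{\|u_i-u_j\|^2+\mu s\|y_i-y_j\|^2-2\mu\langle u_i-u_j,y_i-y_j\rangle}{2(s-\mu)}.\tag{24}$$

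Put $\xi_K=1-\cos(2\pi/K)$ for integers $K\ge2$. Thus $\xi_2=2$ and $\xi_3=3/2$.

**Theorem 3.** *Let $\beta_1\in[0,1)$, $\beta_2\ge0$ and $g=0$.*

*(a) If $hL\ge s_Q$, the method has a nonconvergent trajectory for $f(x)=Lx^2/2$.*

*(b) If $K\ge3$ and $hL>\sigma(\xi_K)$, the method has an orbit of period $K$ for some strongly convex $f\in\mathcal F_L$ on $\mathbb R^2$.*

*(c) If $hL>\frac{25}{24}s_*$, the method has a nonconvergent trajectory for some strongly convex $f\in\mathcal F_L$. If the minimum in (13) is attained at one of the points $\xi_K$, this holds for every $hL>s_*$.*

**Proof of Theorem 3.** (1) Let $s=hL\ge s_Q$. Then $P_s(-1)\le0<P_s(0)$, so $P_s$ has a root $w\in[-1,0)$. The trajectory $x^k=w^{-k}$ proves (a).

(2) Let $s=hL>\sigma(\xi_K)$, so that $F(\xi_K)<0$. Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=2\pi/K$, $w=e^{-i\omega}$ and

$$x^k=w^{-k},\qquad y^k=N(w)x^k,\qquad u^k=-\bar wD(w)x^k .$$

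These sequences satisfy (4) with $q^k=0$. For $1\le n<K$, identity (19) and formula (17) give

$$\begin{aligned}s\langle u^k,y^k-y^{k-n}\rangle-\tfrac12|u^k-u^{k-n}|^2&=-\Psi_n\\&=(1-\cos n\omega)\Big[-2F+J\sin\omega\Big(\cot\frac\omega2-\cot\frac{n\omega}2\Big)\Big]>0 .\end{aligned}$$

Hence (24) holds strictly for $i\ne j$ when all $f_i=0$ and $\mu=0$. By continuity, it holds for some $\mu>0$. Dividing the interpolating function by $h$ proves (b).

(3) The second assertion of (c) follows from (a) and (b). It covers Cases I, IIa and IIb of the preceding proof.

In Case III, we have $\chi(\xi)\ge2b\xi^2$, and so

$$s_*\psi(\xi)=\chi(\xi)-2b(\xi-\xi_0)^2\ge\chi(\xi)\big[1-(1-\xi_0/\xi)^2\big].\tag{25}$$

Choose $K\ge3$ with $\xi_{K+1}\le\xi_0\le\xi_K$. The ratio $\xi_K/\xi_{K+1}$ is at most $3/2$. Indeed, it equals $3/2$ for $K=3$, is less than $1.45$ for $K=4$, and is at most $(1+1/K)^2\le1.44$ for $K\ge5$.

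Therefore, either $\xi_0\le\frac65\xi_{K+1}$ or $\xi_0\ge\frac45\xi_K$. At one of these two points, $|1-\xi_0/\xi|\le1/5$, and (25) gives $\sigma(\xi)\le\frac{25}{24}s_*$. Part (b) completes the proof. $\square$

**Corollary 1.** *Let $\beta_1\in[0,1)$ and $\beta_2\ge0$. If (14) holds, method (3) converges on $\mathcal F_L$ if and only if (2) holds. If (14) fails, then $\sigma(3/2)<s_Q$, and for every $hL\in(\sigma(3/2),s_Q)$ there is an orbit of period three for some strongly convex $f\in\mathcal F_L$ and $g=0$.*

**Proof of Corollary 1.** Step (1) of the proof of Theorem 2 shows that (14) is equivalent to $\sigma(3/2)\ge s_Q$. Both assertions now follow from Theorems 2 and 3. $\square$

**Remark 2.** Like (2), our conditions do not involve the strong convexity constant. Sharpness refers to the whole class, with arbitrary condition numbers and initial pairs. For a prescribed condition number, some steps above $s_*/L$ may still be admissible.

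## 3. Examples and Discussion

### 3.1. Accelerated Proximal Gradient Method

For $\beta_1=\beta_2=\beta$, method (3) is the scheme of [10] with constant momentum. Condition (14) holds for every $\beta\in[0,1)$. Thus, the method converges on all convex composite problems exactly when

$$hL<\frac{2(1+\beta)}{1+2\beta}.$$

The right side always exceeds $4/3$. Hence every step $h\le4/(3L)$ is admissible for every constant momentum in $[0,1)$.

### 3.2. Proximal Heavy Ball Method

For $\beta_2=0$ and $\xi>\gamma$,

$$\sigma(\xi)=2\beta(\xi-\gamma)+\frac{\gamma^2(1+\beta)}{\xi-\gamma}+\gamma(1+3\beta).$$

Minimization in (13) gives

$$s_*=\begin{cases}2(1+\beta),&0\le\beta\le\frac{\sqrt{13}-3}2,\\[4pt]\dfrac{3(1+\beta+\beta^2)}{1+2\beta},&\frac{\sqrt{13}-3}2\le\beta\le\frac{\sqrt3-1}2,\\[8pt](1-\beta)\big(\sqrt{2\beta}+\sqrt{1+\beta}\big)^2,&\frac{\sqrt3-1}2\le\beta<1.\end{cases}$$

The first two branches are exact thresholds, and the third is within a factor $25/24$. For $\beta=0.9$, we obtain $s_*\approx0.74$, whereas the bound $2(1-\beta)$ equals $0.2$.

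### 3.3. Regression Problems

For least squares with convex constraints or penalties, such as the lasso and the unsmoothed elastic net, Theorem 1 permits the entire range (2). This range includes Polyak's optimal parameters for quadratics.

For nonquadratic losses, such as the logistic loss, (2) remains sufficient for every $\beta_1\in[0,1)$ as soon as $\beta_2\ge1/2$, provided that a minimizer exists. With $\beta_1=0.9$, raising $\beta_2$ from $0$ to $1/2$ increases the guaranteed bound on $hL$ from about $0.74$ to $1.9$. This gives a global counterpart to the damping role of $\beta_2$ described in [4].

## 4. Conclusions

For constant parameters $\beta_1\in[0,1)$, $\beta_2\ge0$ and convex composite problems with a minimizer, we have established three results.

1. The condition of [4] is necessary and sufficient for convergence on the class of convex quadratic $f$, with an arbitrary proper closed convex term $g$.
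2. The same holds for the class of all smooth convex $f$ precisely when $6\beta_2\ge\beta_1^2+3\beta_1-1$.
3. For all parameters, steps with $hL<s_*$ are admissible, and steps with $hL>\frac{25}{24}s_*$ fail on some problem even for $g=0$.

The following questions remain open here.

1. When the minimum in (13) is not attained at a point $\xi_K$, we do not determine the exact threshold. The results of [8] suggest that it has an intricate arithmetic structure. We also do not know whether the thresholds with and without $g$ always coincide.
2. The linear rate in (C3) is not optimized, and no accelerated rate is claimed.
3. Variable momentum, in particular $\beta_1\to1$ along the iterations, and stochastic gradients are not covered.
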